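\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Entropy and data rates for high-gain practical stabilization\\ of control-affine systems}
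\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the entropy and the minimal data rate for stabilizing a smooth control-affine system in $\R^d$ to an $\eps$-ball, when the peak $\rho$ and the time average $\mu$ of the control norm grow as $\eps\to0$. Let the target be an equilibrium with stabilizable linearization, let the initial set have positive measure and be steerable towards it, and let the $m$ control vector fields be generic, $2\le m\le d$. Outside a sparse set of dimensions, one integer $q=q(m,d)$, of order $\log\log d$ for fixed $m$, separates three regimes. Both quantities tend to the sum of the positive real parts of the eigenvalues if $\rho\ll\eps^{-q}$, to the positive part of the trace if $\mu\ll\eps^{-q}\ll\rho$, and to zero if $\mu\gg\eps^{-q}$. Versions for nongeneric systems and for targets that are not equilibria are proved as well. We also address the question of Colonius and Hamzi whether the entropies diverge as $\eps\to0$ for unbounded control range. If one $\KL$-function works for all $\eps$ near the target and the Lie algebra of the control vector fields has constant rank there, they stay bounded. Without the rank condition they can equal $1/\eps$.
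\end{abstract}

\noindent\textbf{Keywords:} practical stabilization entropy, data-rate theorem, high gain, Lie brackets

\noindent\textbf{MSC 2020:} 93D15, 94A17, 37B40, 93B27.

\section{Introduction}

This paper asks how much information is needed to hold a nonlinear system within distance $\eps$ of a point, if larger inputs are allowed as $\eps$ decreases. For a stabilizable linear system with matrix $A$, the data-rate theorem gives the answer
\[
\sigma(A):=\sum\nolimits_i\max\{0,\operatorname{Re}\lambda_i(A)\},
\]
and large inputs do not help, cf.\ Tatikonda and Mitter \cite{TM}. Nair, Evans, Mareels and Moran \cite{NEMM} found the corresponding value at an equilibrium of a nonlinear discrete time system with controllable linearization. Kawan \cite{Kaw20} closed a gap in their proof and extended the lower bound to hyperbolic sets. These nonlinear results concern controls near a fixed value. The theory of invariance entropy, cf.\ Colonius and Kawan \cite{CK} and Kawan \cite{Kaw13}, admits a fixed compact control range, and Da Silva and Kawan \cite{DK} obtained a formula in terms of Lyapunov exponents under a hyperbolicity assumption. Bounds for exponential stabilization are due to Colonius \cite{Col12}.

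Our starting point is the practical stabilization entropy of Colonius and Hamzi \cite{CH}. In their nonlinear examples, which build on Hamzi and Krener \cite{HK}, better accuracy is obtained with higher gain. Their upper bounds are Lipschitz constants and diverge as $\eps\to0$, while their general lower bound is the minimal divergence of the right hand side. They ask whether the entropies themselves diverge, when one $\KL$-function works for all $\eps$, and how the entropy is related to data rates. They also point out that formulas are lacking.

We determine the limit for a large class of control-affine systems. It turns out that high gain can lower the required rate, and that the peak and the mean of the input play different roles. To state the main case, consider
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\R^d,
\end{equation}
with $f_0(0)=0$, $A=Df_0(0)$ and stabilizable linearization. Let the compact set of initial states have positive measure, and suppose that its points can be steered arbitrarily close to $0$. Bound $|u|$ by $\rho(\eps)$ and its long-run average by $\mu(\eps)\le\rho(\eps)$, where $\mu(\eps)\to\infty$. Let $2\le m\le d$ and let $f_1,\dots,f_m$ be generic. We prove that the entropy and the minimal data rate for accuracy $\eps$ both converge to
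\begin{equation}\label{three}
\begin{cases}
\sigma(A) & \text{if }\ \rho\ll\eps^{-q},\\
\max\{0,\tr A\} & \text{if }\ \mu\ll\eps^{-q}\ \text{ and }\ \rho\gg\eps^{-k},\\
0 & \text{if }\ \mu\gg\eps^{-k}.
\end{cases}
\end{equation}
The integers $q$ and $k$ depend only on $m$ and $d$. They are equal except in a doubly exponentially sparse set of dimensions, where $k=q+1$. For two inputs, $q=k=3$ if $5\le d\le9$, and $q=k=4$ if $11\le d\le45$. In general $q$ is the least nesting depth at which some nonzero combination of Lie brackets of $f_1,\dots,f_m$ vanishes at the target. Behind \eqref{three} are two inequalities for the entropy $h$ which need no genericity:
\[
h\ge\sigma(A)-C(\eps+\rho\eps^q),\qquad h\ge\tr A-C(\eps+\mu\eps^q).
\]
The main difficulty is that the coefficients of the variational equation have size $\rho$, so they are not small perturbations of $A$. We construct a nonlinear substitute for the difference of two states on which the control acts only with strength $\rho\eps^q$.

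Several ingredients have well-known sources. Meerkov \cite{Mee} showed, for nonderogatory matrices, that a negative trace characterizes stabilizability by parametric vibrations; see Arnold, Crauel and Wihstutz \cite{ACW} for noise and Bellman, Bentsman and Meerkov \cite{BBM} for nonlinear systems. Shapiro and Zinn \cite{SZ} showed that nonlinear vibrational control can overcome a positive trace. Thus stabilization without feedback is not new. What \eqref{three} adds is the gain at which the data-rate theorem breaks down, and the exact rates on either side. Equalizing Lyapunov exponents by rare rotations is an idea of Ma\~n\'e, cf.\ Bochi and Viana \cite{BV} and Bochi and Morris \cite{BM}. The approximation of brackets by oscillating inputs is classical, cf.\ Liu \cite{Liu} and, for flows, Agrachev and Sarychev \cite{AS}. Jean and Prandi \cite{JP} estimate the cost of keeping one trajectory in a sub-Riemannian ball, which is governed by the length of brackets.

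Section \ref{s2} contains the definitions and a coding lemma. Sections \ref{s3} and \ref{s4} give upper and lower bounds. Section \ref{s5} proves the data-rate theorem and treats unbounded control ranges. Examples follow in Section \ref{s6} and open questions in Section \ref{s7}. Two proofs are placed in an appendix.

\medskip\noindent\textbf{Notation.} Norms are Euclidean, $\B(r)$ is the closed ball of radius $r$ about $0$, and $a^+=\max\{a,0\}$. We put $[X,Y]=DY\,X-DX\,Y$, and $Xg$ is the derivative of a function $g$ along $X$. A $\KL$-function is exponential if $\zeta(r,t)=Mre^{-\alpha t}$ with $M\ge1$, $\alpha>0$. For a subspace $V\subset\R^d$, the pair $(A,V)$ is stabilizable if $A+F$ is Hurwitz for some linear $F:\R^d\to V$. We set $\eps^\infty=0$.

\section{Entropy notions and data rates}\label{s2}

The vector fields in \eqref{sys} are $C^\infty$, and controls are bounded and measurable. The solution is $\varphi(t,x,u)$, and $D\varphi$ is its derivative with respect to $x$. Every statement about a solution includes its existence. We fix a nonvoid compact set $\Gamma\subset\R^d$ of initial states.

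Given $\eps>0$ and a $\KL$-function $\zeta$, we say that $u$ \emph{serves} $x$ on an interval if
\begin{equation}\label{serve}
|\varphi(t,x,u)|\le\zeta(|x|+\eps,t)+\eps
\end{equation}
on that interval. For $0<\mu\le\rho<\infty$ and $b\ge0$ let
\[
\cU(\rho,\mu,b)=\Big\{u:\ |u(t)|\le\rho\ \text{ and }\ \int_0^t|u(s)|\,ds\le\mu t+b\ \text{ for all }t\ge0\Big\}.
\]
A \emph{coder-controller} has a sampling time $\tau$ and finite alphabets $S_0,S_1,\dots$. At time $n\tau$ it transmits a symbol $s_n\in S_n$ depending on the trajectory up to that time. The control on $[n\tau,(n+1)\tau)$ depends only on $s_0,\dots,s_n$. The rate is $\limsup_n(n\tau)^{-1}\sum_{l<n}\log\#S_l$.

\begin{definition}
Let $r_{\mathrm{ps}}(\tau,b)$ be the least number of controls in $\cU(\rho,\mu,b)$ such that each $x\in\Gamma$ is served on $[0,\tau]$ by one of them. The \emph{entropy} is
\[
h(\eps,\zeta,\rho,\mu)=\inf_{b\ge0}\ \limsup_{\tau\to\infty}\frac1\tau\log r_{\mathrm{ps}}(\tau,b).
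\]
The \emph{minimal data rate} $R(\eps,\zeta,\rho,\mu)$ is the infimum of the rates of all coder-controllers which, for some $b$, generate for every $x\in\Gamma$ a control in $\cU(\rho,\mu,b)$ serving $x$ on $[0,\infty)$. We write $h(\eps,\zeta,\infty)=\inf_\rho h(\eps,\zeta,\rho,\rho)$, and likewise for $R$.
\end{definition}

Counting symbol strings gives $0\le h\le R$. For $\mu=\rho$ the integral constraint is void, and $h$ is the $\eps$-practical stabilization entropy of \cite[Definition 2.2]{CH} for the target $\{0\}$ and the control range $\B(\rho)$. The number $h(\eps,\zeta,\infty)$ is the entropy of \cite[Remark 2.7]{CH} for the control range $\R^m$.

For a matrix $G$, let $N(G)$ be the least number of open balls of radius $1/2$ covering $G\B(1)$. Then $N(GG')\le N(G)N(G')$, and $N(G')\le N(G)$ for all $G'$ close to $G$.

\begin{lemma}\label{cover}
For every matrix $A$ and $\gamma>0$ there are $\eta,\tau_0>0$ with the following property. If $\dot\Phi=(A+E(t))\Phi$, $\Phi(0)=I$, $\|E(t)\|\le\eta$ and $\|P_1\|,\|P_2\|\le2$, then $N(P_1\Phi(\tau)P_2)\le e^{(\sigma(A)+\gamma)\tau}$ for $\tau\ge\tau_0$.
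\end{lemma}

\begin{proof}
Splitting $\R^d$ into real generalized eigenspaces, one finds $T>0$ with $N(e^{AT})\le e^{(\sigma(A)+\gamma/2)T}$. For small $\eta$ the same bound holds for every transition matrix over time $T$. Now use submultiplicativity. The matrices $P_1,P_2$ and a remaining interval shorter than $T$ contribute a bounded factor.
\end{proof}

Our general upper bounds rest on the following variant of a standard construction, cf.\ \cite{NEMM,Kaw13}.

\begin{lemma}\label{coding}
Let $K$ and $K'\subset\inte K$ be compact, $\tau>0$ and $0<\eps'<\eps$. Assume:
\begin{itemize}
\item[(a)] For each $x\in K$ there is a control $u_x$ with $|u_x|\le\rho$ and $\int_0^\tau|u_x|\le\mu\tau$ such that
\[
|\varphi(t,x,u_x)|\le\eps'\text{ on }[0,\tau],\qquad\varphi(\tau,x,u_x)\in K',\qquad N(D\varphi(\tau,x,u_x))\le N_0.
\]
\item[(b)] Each $x\in\Gamma$ can be steered into $\inte K$ with $|u|\le\rho$ so that \eqref{serve} holds strictly on the way.
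\end{itemize}
Then $R(\eps,\zeta,\rho,\mu)\le\tau^{-1}\log N_0$.
\end{lemma}

\begin{proof}
The maps $\varphi(t,\cdot,u_x)$, $t\le\tau$, have uniformly bounded first and second derivatives on a ball of fixed radius about $x\in K$. Hence, for small $s$ independent of $x$, the ball $x+\B(s)$ stays in $\B(\eps)$ under $u_x$. Its image under the linearized time-$\tau$ map is covered by at most $N_0$ balls of radius $s/2$ with centers within $O(s)$ of $K'$. The linearization error is $O(s^2)$. So the true image is covered by at most $N_0$ balls of radius $s$ with centers in $K$.

By (b) and compactness there are finitely many triples $(u_i,t_i,x_i)$, $x_i\in K$, such that each point of $\Gamma$ is, for some $i$, served by $u_i$ on $[0,t_i]$ and steered into $x_i+\B(s)$. The symbol $s_0$ names $i$. Suppose that the state at time $t_i+n\tau$ is known to lie in $x+\B(s)$ with $x\in K$. The controller then applies $u_x$, and $s_{n+1}$ names a ball of the cover containing the state at time $t_i+(n+1)\tau$. The coder can compute this symbol from the initial state. All resulting controls lie in $\cU(\rho,\mu,b)$ with $b=\rho(\tau+\max_it_i)$.
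\end{proof}

Next we introduce the Lie algebraic data. Define finite dimensional real vector spaces by
\[
\cL^0=\operatorname{span}_{\R}\{f_1,\dots,f_m\},\qquad\cL^{j+1}=\cL^j+\operatorname{span}_{\R}[\cL^j,\cL^j].
\]
Thus $\cL^j$ is spanned by the brackets of nesting \emph{depth} at most $j$. The drift $f_0$ is not involved. Put $\cL=\bigcup_j\cL^j$, and let $\cL^j(x)$, $\cL(x)$ be the spaces of values at $x$.

\begin{definition}
(i) The \emph{critical depth} $q$ is the least $j$ such that some $Y\in\cL^j$ vanishes at $0$ but not on any neighborhood of $0$. If there is no such $j$, then $q=\infty$.

(ii) $\fg^j$ is the matrix Lie algebra generated by all $DY(0)$ with $Y\in\cL^j$ and $Y(0)=0$.

(iii) A \emph{compensator} is a field $X\in\cL$ with $X(0)=-f_0(0)$. We put $A_X=D(f_0+X)(0)$.
\end{definition}

If $f_1(0),\dots,f_m(0)$ are linearly independent, then $q\ge1$. For $j<q$ one has $\fg^j=\{0\}$, and any two compensators in $\cL^j$ agree near $0$. We will use the hypotheses
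\begin{itemize}
\item[(H)] every point of $\Gamma$ can be steered arbitrarily close to $0$;
\item[(G$_k$)] $\cL^k(0)=\R^d$ and $\fg^k=\gl(d,\R)$.
\end{itemize}
Condition (H) is necessary for practical stabilization with arbitrary accuracy. Condition (G$_k$) implies $k\ge q$.

\section{Upper bounds}\label{s3}

We begin with a quantitative form of the approximation of brackets by oscillating inputs.

\begin{lemma}\label{osc}
Suppose that $f_0,\dots,f_m$ have compact support. Fix $j\ge0$, $\tau\in\N$ and a bounded set $\mathcal W\subset\cL^j$. There is $C$ with the following property. For $\delta=1/n$, $n\in\N$, one can assign to each measurable $W:[0,\tau]\to\mathcal W$ a control $u$ with $|u|\le C\delta^{-j}$ such that $\varphi(t,\cdot,u)$ and the flow of $f_0+W(t)$ differ by at most $C\delta$ in $C^1$ for all $t\in[0,\tau]$. The map $W\mapsto u$ is continuous in $L^1$.
\end{lemma}

The proof is given in the appendix. By a cut-off, the lemma applies for small $\delta$ to arbitrary smooth fields, along trajectories of $f_0+W(t)$ that stay in a fixed compact set.

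The next lemma shows that, at scale $r$, inputs of size $r^{-j}$ can imitate a family of linear systems.

\begin{lemma}\label{model}
Let $X\in\cL^j$ be a compensator, $\tau\in\N$ and $b,\theta>0$. There are $C,r_0>0$ with the following property. Let $r\le r_0$, let $B:[0,\tau]\to\fg^j$ and $w:[0,\tau]\to\cL^j(0)$ be measurable and bounded by $b$, and let $\psi$ be the flow of
\[
\dot\xi=(A_X+B(t))\xi+w(t).
\]
Then there is a control $u$ with $|u|\le Cr^{-j}$, depending continuously on $(B,w)$ in $L^1$, such that
\[
|r^{-1}\varphi(t,r\xi,u)-\psi(t,\xi)|+\|D\varphi(t,r\xi,u)-D\psi(t,\xi)\|\le\theta\qquad\text{for }|\xi|\le1,\ t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
Choose finitely many $Y_i\in\cL^j$ with $Y_i(0)=0$ such that the matrices $B_i=DY_i(0)$ generate $\fg^j$. Choose $Z_a\in\cL^j$ whose values at $0$ form a basis of $\cL^j(0)$. Consider the auxiliary system
\begin{equation}\label{aux}
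\dot\xi=A_X\xi+\sum\nolimits_iv_iB_i\xi+\sum\nolimits_av_a'Z_a(0).
\end{equation}
All fields $B\xi+w$ with $B\in\fg^j$, $w\in\cL^j(0)$ are combinations of brackets of its control fields of some fixed depth. Lemma \ref{osc}, with a fixed small $\delta$, gives controls $(v,v')$ for which the flow of \eqref{aux} is $\theta/3$-close to $\psi$ in $C^1$ on $\B(1)$. They depend continuously on $(B,w)$ and are uniformly bounded.

The fields $W_r(t)=X+\sum_iv_i(t)Y_i+r\sum_av_a'(t)Z_a$, $r\le1$, lie in a bounded subset of $\cL^j$. The rescaled field $r^{-1}(f_0+W_r(t))(r\xi)$ differs from the right hand side of \eqref{aux} by $O(r)$ in $C^1$ on bounded sets. For small $r$ the two flows are therefore $\theta/3$-close. Finally apply Lemma \ref{osc} to \eqref{sys} and $W_r$, with $cr/2\le\delta\le cr$ and $c$ small. After rescaling, the error is $O(\delta/r)\le\theta/3$.
\end{proof}

We derive two maneuvers. The first holds the state near the origin. The second, a \emph{burst}, returns it exactly to the origin and rotates the tangent space in a prescribed way.

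\begin{lemma}\label{moves}
(i) Let $X\in\cL^j$ be a compensator and $\hat A\in A_X+\fg^j$, with $(\hat A,\cL^j(0))$ stabilizable. For each large $\tau\in\N$ there is $M\ge1$ such that for every $\theta>0$ there are $C,r_0>0$ as follows. For $r\le r_0$ and $x\in\B(r)$ some control with $|u|\le Cr^{-j}$ gives
\[
|\varphi(t,x,u)|\le Mr\text{ on }[0,\tau],\qquad|\varphi(\tau,x,u)|\le r/2,\qquad\|D\varphi(\tau,x,u)-e^{\hat A\tau}\|\le\theta.
\]
(ii) Assume \textup{(G$_k$)}. There are $M,C,r_0>0$ such that for $r\le r_0$, $x\in\B(r)$ and $Q\in SO(d)$ some control with $|u|\le Cr^{-k}$ gives
\[
|\varphi(t,x,u)|\le Mr\text{ on }[0,2],\qquad\varphi(2,x,u)=0,\qquad D\varphi(2,x,u)=Q.
\]
\end{lemma}

\begin{proof}
Put $\xi=x/r$.

(i) Take $F:\R^d\to\cL^j(0)$ with $\hat A+F$ Hurwitz, and $\tau$ with $\|e^{(\hat A+F)\tau}\|\le1/4$. Apply Lemma \ref{model} with $B=\hat A-A_X$, $w(t)=Fe^{(\hat A+F)t}\xi$ and tolerance $\min\{\theta,1/4\}$.

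(ii) By (G$_k$) there is a compensator $X\in\cL^k$, and $A_X+B(t)$ and $w(t)$ can be chosen freely. Write $Q=e^S$ with $\|S\|\le\pi$. Let $\Omega$ be the set of pairs $(a,E)\in\R^d\times\R^{d\times d}$ with $|a|,\|E\|\le1/2$. For $(a,E)\in\Omega$ put $L=\log(I+E)$ and choose
\[
A_X+B=S,\ w=0\ \text{ on }[0,1],\qquad A_X+B=L,\ w(t)=e^{L(t-2)}\big(a-(I+E)Q\xi\big)\ \text{ on }(1,2].
\]
These data are uniformly bounded, and $\psi(2,\xi)=a$, $D\psi(2,\xi)=(I+E)Q$. Let $u$ be given by Lemma \ref{model} with $\theta=1/2$. The map
\[
H(a,E)=\big(r^{-1}\varphi(2,x,u),\ D\varphi(2,x,u)Q^{-1}-I\big)
\]
is continuous, and $\mathrm{id}-H$ maps $\Omega$ into itself. By Brouwer's fixed point theorem, $H$ has a zero.
\end{proof}

\begin{theorem}\label{upper}
Assume \textup{(H)}. Let $X\in\cL^j$ be a compensator and $\hat A\in A_X+\fg^j$, with $(\hat A,\cL^j(0))$ stabilizable. Then there is an exponential $\KL$-function $\zeta$ with the following properties.

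(i) For every $\gamma>0$ there are $C,\eps_0>0$ such that
\[
R(\eps,\zeta,\rho,\mu)\le\sigma(\hat A)+\gamma\qquad\text{if }\eps\le\eps_0,\ \mu\ge C\eps^{-j}.
\]
If $\hat A$ is Hurwitz, this also holds for $\gamma=0$.

(ii) Assume \textup{(G$_k$)} with $k\ge j$. There is $c>0$ such that for every $\gamma>0$ there are $C,\eps_0>0$ with
\[
R(\eps,\zeta,\rho,\mu)\le(\tr\hat A-c\mu\eps^k)^++\gamma\qquad\text{if }\eps\le\eps_0,\ \mu\ge C\eps^{-j},\ \rho\ge C\eps^{-k}.
\]
\end{theorem}

\begin{proof}
We use Lemma \ref{coding} with $K=\B(r)$, $K'=\B(r/2)$ and $\eps'=\eps/2$, and first verify condition (b). Fix one choice of $\tau,M,C$ and $r_0\le1$ in Lemma \ref{moves}(i). If $r\le|x|\le r_0$, apply that lemma repeatedly, each time with the current norm as radius, until the norm is less than $r$. Then $|u|\le Cr^{-j}$ and $|\varphi(t,x,u)|\le2M\,2^{-t/\tau}|x|$. By (H) and compactness, finitely many controls steer the points of $\Gamma$ outside $\B(r_0)$ into $\B(r_0)$, in bounded time and along uniformly bounded trajectories. Enlarging the constants, we obtain an exponential $\zeta$ and $C_0$ such that (b) holds for all $\eps>0$, $r\le r_0$ and $\rho\ge C_0r^{-j}$.

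(i) Now choose $\tau$ in Lemma \ref{moves}(i) so large that $N(e^{\hat A\tau})\le e^{(\sigma(\hat A)+\gamma)\tau}$. If $\hat A$ is Hurwitz, we can achieve $N(e^{\hat A\tau})=1$. For small $\theta$ the same bound holds for $D\varphi(\tau,x,u)$. With the corresponding $M$ and $r=\eps/(2M)$, condition (a) follows.

(ii) We apply Lemma \ref{moves}(i) in two ways, with a common $\tau$ independent of $\gamma$. With the matrix $-I$ at depth $k$ it gives \emph{contracting blocks}, for which $|u|\le C_1r^{-k}$ and $\det D\varphi\le1$. With $\hat A$ at depth $j$ it gives \emph{ordinary blocks}, for which $|u|\le C_2r^{-j}$ and $\det D\varphi\le e^{(\tr\hat A+\gamma)\tau}$. Bursts satisfy $|u|\le C_3r^{-k}$. Let $M$ be the largest of the three overshoot constants. Of these constants only $C_2$ depends on $\gamma$. Put
\[
r=\frac{\eps}{2M},\qquad\nu=\min\Big\{1,\frac{\mu r^k}{3C_1}\Big\}.
\]
Starting at $0$, concatenate $n-\lfloor\nu n\rfloor$ ordinary and $\lfloor\nu n\rfloor$ contracting blocks. This gives a control $v$ on $[0,n\tau]$ whose trajectory stays in $\B(\eps/2)$ and ends in $\B(r/2)$. The matrix $G=D\varphi(n\tau,0,v)$ satisfies
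\[
\log\det G\le(n-\lfloor\nu n\rfloor)\,\tau\,(\tr\hat A+\gamma).
\]
Write $G=U\Lambda V$ with $U,V\in SO(d)$ and $\Lambda$ positive diagonal. Let $\Pi\in SO(d)$ permute the coordinate axes cyclically, and put $Q=V^{-1}\Pi U^{-1}$. Then
\[
(GQ)^d=U(\Lambda\Pi)^dU^{-1}=\pm(\det G)I.
\]
For $x\in\B(r)$ let $u_x$ consist of $d$ cycles, each made of a burst from the current state with rotation $Q$, followed by $v$. The duration is $T=d(2+n\tau)$, and $D\varphi(T,x,u_x)=(GQ)^d$. Hence $N(D\varphi(T,x,u_x))\le c_d\max\{1,\det G\}^d$, where $c_d$ depends only on $d$.

The peak of $|u_x|$ is at most $\max_iC_i\,r^{-k}$, and its mean is at most
\[
\nu C_1r^{-k}+C_2r^{-j}+\frac{2C_3r^{-k}}{n\tau}.
\]
The mean does not exceed $\mu$ if $\mu\ge3C_2r^{-j}$ and $n$ is large. Lemma \ref{coding} and $n\to\infty$ yield $R\le(1-\nu)(\tr\hat A)^++\gamma$. This is the assertion, with $c=\tr\hat A/(3C_1(2M)^k)$ if $\tr\hat A>0$ and with any $c$ otherwise.
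\end{proof}

\section{Lower bounds}\label{s4}

In this section we assume:
\begin{equation}\label{ass}
1\le q\le\infty,\qquad X\in\cL^p\text{ is a compensator with }p<q,\qquad A=A_X.
\end{equation}
The following lemma is the key step. It replaces the difference of two states by a quantity that the control barely influences.

\begin{lemma}\label{two}
There are a smooth $\R^d$-valued map $\Delta(x,y)$, defined near $(0,0)$, and $C,\eps_0>0$ such that for $\eps\le\eps_0$ the following holds.

(i) $|\Delta(x,y)-(y-x)|\le C\eps|y-x|$ for $x,y\in\B(\eps)$. The matrix $P(x)=D_y\Delta(x,x)$ satisfies $\|P(x)-I\|\le C\eps$.

(ii) If $x(t),y(t)$ are trajectories in $\B(\eps)$ for the same control $u$, then $\xi(t)=\Delta(x(t),y(t))$ satisfies $|\dot\xi-A\xi|\le C(\eps+\eps^q|u(t)|)\,|\xi|$.

(iii) If $x(t)=\varphi(t,x,u)$ stays in $\B(\eps)$, then $\Xi(t)=P(x(t))D\varphi(t,x,u)$ satisfies $\dot\Xi=(A+E(t))\Xi$ with $\|E(t)\|\le C(\eps+\eps^q|u(t)|)$.
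\end{lemma}

\begin{proof}
For a field $Y$ on $\R^d$ let $\hat Y(x,y)=(Y(x),Y(y))$. This lift preserves brackets. Let $\fm^l$ denote the germs at $0\in\R^{2d}$ of smooth maps whose Taylor series has no terms of degree less than $l$. Suppose first that $q<\infty$. We construct a polynomial map $g\in(y-x)+\fm^2$ with
\begin{equation}\label{flat}
\hat Yg\in\fm^l\qquad\text{for }Y\in\cL^{q+1-l},\quad l=1,\dots,q+1.
\end{equation}
For $l=1$ take $g=y-x$, since $\hat Yg=Y(y)-Y(x)$. Suppose that \eqref{flat} holds up to some $l\le q$. Let $Y_1,\dots,Y_n$ be a basis of the space of germs at $0$ of $\cL^{q-l}$. As $q-l<q$, the vectors $e_a=\hat Y_a(0)$ are linearly independent. We have $\hat Y_ag\in\fm^l$; let $p_a$ be its homogeneous part of degree $l$. Since $[Y_a,Y_b]\in\cL^{q+1-l}$,
\[
\hat Y_a(\hat Y_bg)-\hat Y_b(\hat Y_ag)\in\fm^l.
\]
The terms of degree $l-1$ give $\partial_{e_a}p_b=\partial_{e_b}p_a$. Complete the $e_a$ to a basis and treat the remaining coordinates as parameters. The Poincar\'e lemma then yields a homogeneous polynomial $g'$ of degree $l+1$ with $\partial_{e_a}g'=p_a$ for all $a$. Thus $\hat Y_a(g-g')\in\fm^{l+1}$. The earlier conditions persist for $g-g'$, because $\hat Yg'\in\fm^l$ for every $Y$. This proves \eqref{flat}.

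If $q=\infty$, the germs of $\cL$ form a finite dimensional Lie algebra on which evaluation at $0$ is injective. Their lifts span an involutive distribution of constant rank near $0$, which is annihilated at $0$ by the differential of $y-x$. The Frobenius theorem gives a smooth $g\in(y-x)+\fm^2$ with $\hat Yg=0$ for all $Y\in\cL$.

In both cases $\hat Xg\in\fm^2$, since $p<q$. The field $f_0+X$ vanishes at $0$ with derivative $A$, so
\[
\hat f_0g\in A(y-x)+\fm^2.
\]
Put $\Delta(x,y)=g(x,y)-g(x,x)$. Lifted fields are tangent to the diagonal, hence
\[
\hat Y\Delta(x,y)=\hat Yg(x,y)-\hat Yg(x,x)
\]
for every field $Y$. For $G\in\fm^{l+1}$ the mean value theorem gives $|G(x,y)-G(x,x)|\le C\eps^l|y-x|$ on $\B(\eps)^2$. This proves (i), and also
\[
\hat f_0\Delta=A\Delta+O(\eps|\Delta|),\qquad\hat f_i\Delta=O(\eps^q|\Delta|)\quad(i=1,\dots,m).
\]
Now (ii) follows from $\dot\xi=\hat f_0\Delta+\sum_iu_i\hat f_i\Delta$. Differentiating this identity with respect to $y(0)$ at $y(0)=x(0)$ gives (iii).
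\end{proof}

\begin{theorem}\label{lower}
Assume \eqref{ass}. There are $C,\eps_0>0$, depending only on the vector fields, such that for every $\Gamma$ of positive measure, every $\KL$-function $\zeta$, all $\eps\le\eps_0$ and all $\mu\le\rho$,
\begin{align}
h(\eps,\zeta,\rho,\mu)&\ge\sigma(A)-C(\eps+\rho\eps^q),\label{low1}\\
h(\eps,\zeta,\rho,\mu)&\ge\tr A-C(\eps+\mu\eps^q).\label{low2}
\end{align}
\end{theorem}

\begin{proof}
Choose $t_0$ with $\zeta(\max_\Gamma|x|+\eps,t_0)\le\eps$. Let $\Gamma_u$ be the set of points of $\Gamma$ served on $[0,t_0+T]$ by a control $u\in\cU(\rho,\mu,b)$. Put $v=u(t_0+\cdot)$ and
\[
S=\{x:\ |\varphi(t,x,v)|\le2\eps\text{ for }0\le t\le T\}.
\]
The map $\varphi(t_0,\cdot,u)$ sends $\Gamma_u$ injectively into $S$. The trajectories involved lie in a fixed compact set and $|u|\le\rho$, so its Jacobian determinant has a positive lower bound independent of $u$ and $T$. Hence $\vol\Gamma_u\le\mathrm{const}\cdot\vol S$. The sets $\Gamma_u$ have to cover $\Gamma$. It therefore suffices to show that $\vol S$ decays in $T$ at the stated exponential rates, uniformly in $u$.

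By Lemma \ref{two}(iii) and Liouville's formula, for $x\in S$,
\[
\log\det D\varphi(T,x,v)\ge(\tr A-C\eps)T-C\eps^q\big(\mu(t_0+T)+b\big)-C.
\]
Since $\varphi(T,\cdot,v)$ maps $S$ injectively into $\B(2\eps)$, this proves \eqref{low2}.

For \eqref{low1} split $\R^d=V^+\oplus V^-$ according to the eigenvalues of $A$ with positive and with nonpositive real part. We may assume $V^+\ne\{0\}$. Choose $a>0$ and an inner product making the splitting orthogonal, with
\[
\langle A\xi,\xi\rangle\ge2a|\xi|^2\ \text{ on }V^+,\qquad\langle A\xi,\xi\rangle\le a|\xi|^2\ \text{ on }V^-.
\]
We use its norm in the estimates below and write $\pi^\pm$ for the projections. In Lemma \ref{two}, applied on $\B(2\eps)$, all relative errors are at most $\eta=C'(\eps+\rho\eps^q)$. We may assume that $\eta$ is small, since otherwise \eqref{low1} is trivial for large $C$.

Let $\mathcal C=\{\xi:|\pi^-\xi|\le\kappa|\pi^+\xi|\}$ with $\kappa=(2+5/a)\eta\le1$. If $|\dot\xi-A\xi|\le\eta|\xi|$, then at a nonzero boundary point of $\mathcal C$
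\[
\frac{d}{dt}\big(\kappa^2|\pi^+\xi|^2-|\pi^-\xi|^2\big)\ge(2a\kappa^2-8\eta\kappa)|\pi^+\xi|^2>0,
\]
and the derivative is also positive near such a point. Hence these curves cannot leave $\mathcal C$.

Fix an affine subspace $\Sigma$ parallel to $V^+$ and consider $\Psi=\pi^+\varphi(T,\cdot,v)$ on $S\cap\Sigma$. For distinct $x,y\in S\cap\Sigma$ we have $\Delta(x,y)\in\mathcal C$. So $\Delta$ is a nonzero element of $\mathcal C$ also at time $T$, and Lemma \ref{two}(i) shows that $\Psi(x)\ne\Psi(y)$. Thus $\Psi$ is injective on $S\cap\Sigma$.

Similarly, for $x\in S$ the injective map $\Xi(t)|_{V^+}$ takes values in $\mathcal C$. It can therefore be written as $(I+G(t))U(t)$, with $U=\pi^+\Xi|_{V^+}$ and $G:V^+\to V^-$, $\|G\|\le\kappa$. Then
\[
\dot U=\big(A|_{V^+}+\pi^+E(I+G)\big)U,\qquad U(0)=I+O(\eps),\qquad D\Psi(x)=(I+O(\eps))U(T).
\]
As $\tr A|_{V^+}=\sigma(A)$, we get $\det D\Psi(x)\ge\frac12e^{(\sigma(A)-2d\eta)T}$. The image of $\Psi$ lies in $\pi^+\B(2\eps)$. The transformation formula on each $\Sigma$ and Fubini's theorem give $\vol S\le\mathrm{const}\cdot e^{-(\sigma(A)-2d\eta)T}$.
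\end{proof}

The bound \eqref{low1} is attained in the limit even if the linearization is not stabilizable, provided that the system can be held near the origin with some margin.

\begin{proposition}\label{robust}
Assume \eqref{ass}. For every $\gamma>0$ there is $\eta_0>0$, independent of $\Gamma$, with the following property. Let $\eps+\rho\eps^q\le\eta_0$, let $K$ be compact and $T>0$. Suppose that controls with $|u|\le\rho$ can steer each point of $\Gamma$ into $\inte K$, and each point of $K$ into $\inte K$ in time $T$ within $\inte\B(\eps)$. Then $R(\eps,\zeta_\eps,\rho,\rho)\le\sigma(A)+\gamma$ for some exponential $\zeta_\eps$.
\end{proposition}

\begin{proof}
By compactness finitely many controls suffice. The trajectories from $K$ can be taken to stay in some $\B(\eps')$, $\eps'<\eps$, and to end in a compact set $K'\subset\inte K$. Concatenate $n$ such pieces, with $\tau=nT$ large. Lemma \ref{two}(iii) and Lemma \ref{cover} give condition (a) of Lemma \ref{coding} with $N_0=e^{(\sigma(A)+\gamma)\tau}$. Condition (b) holds for $\zeta_\eps(r,t)=M_\eps re^{-t}$ with $M_\eps$ large.
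\end{proof}

\section{Formulas for entropy and data rates}\label{s5}

\subsection{The three regimes}

We can now state the main result.

\begin{theorem}\label{main}
Let $\Gamma$ have positive measure and satisfy \textup{(H)}. Let $X\in\cL^p$ be a compensator with $p<q$, put $A=A_X$, and suppose that $(A,\cL^p(0))$ is stabilizable. For (ii) and (iii) assume also \textup{(G$_k$)}. Then there are an exponential $\KL$-function $\zeta$ and $c,C>0$ such that, for all functions $\mu(\eps)\le\rho(\eps)$ with $\mu\eps^p\to\infty$, the numbers $h=h(\eps,\zeta,\rho,\mu)$ and $R=R(\eps,\zeta,\rho,\mu)$ behave as follows for $\eps\to0$.

(i) If $\rho\eps^q\to0$, then $h$ and $R$ tend to $\sigma(A)$. For $q=\infty$ there is no restriction on $\rho$.

(ii) If $\rho\eps^k\to\infty$, then
\[
(\tr A-C\mu\eps^q)^+-o(1)\le h\le R\le(\tr A-c\mu\eps^k)^++o(1).
\]
In particular, $h$ and $R$ tend to $(\tr A)^+$ if moreover $\mu\eps^q\to0$.

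(iii) If $\mu\eps^k\to\infty$, then $h=R=0$ for all small $\eps$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{lower} and $h\ge0$. The upper bounds in (i) and (ii) follow from Theorem \ref{upper} with $j=p$ and $\hat A=A$. For (iii) use Theorem \ref{upper}(i) with $j=k$ and $\hat A=-I$. Take for $\zeta$ an exponential function dominating the two that occur.
\end{proof}

The lower bounds hold for every $\KL$-function. So the limits cannot be improved by letting $\zeta$ depend on $\eps$, as suggested in \cite[Remark 2.5]{CH}.

Next we identify $q$ and $k$ for generic systems. Let $n_j$ be the dimension of the span of the brackets of depth at most $j$ in the free Lie algebra on $m$ generators, and put
\[
q(m,d)=\min\{j:n_j\ge d+1\},\qquad k(m,d)=\min\{j:n_j\ge d+2\}.
\]

\begin{theorem}\label{generic}
Let $2\le m\le d$. There is a nonzero polynomial in finitely many Taylor coefficients of $(f_1,\dots,f_m)$ at $0$ such that, whenever it does not vanish, the critical depth is $q(m,d)$ and \textup{(G$_k$)} holds with $k=k(m,d)$. One has $k(m,d)=q(m,d)$ unless $d+1$ is one of the $n_j$, in which case $k(m,d)=q(m,d)+1$. For fixed $m$ the $n_j$ grow doubly exponentially, and $q(m,d)=\log_2\log_2d+O(1)$.
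\end{theorem}

The proof is given in the appendix. For $m=2$ the sequence $n_j$ begins with $2,3,5,11,47$. Theorems \ref{main} and \ref{generic}, with $p=0$ and $X=0$, give \eqref{three}.

The exponent $q$ in \eqref{low1} is sharp under a much weaker condition than (G$_q$).

\begin{proposition}\label{sharp}
Let $f_1,\dots,f_m$ satisfy $1\le q<\infty$ and $\fg^q\ne\{0\}$. Then there are a drift $f_0(x)=Ax$, a ball $\Gamma$ about $0$ and an exponential $\zeta$ such that $\liminf_{\eps\to0}h\ge\sigma(A)>0$ if $\rho\eps^q\to0$, while $R=0$ for small $\eps$ if $\mu\eps^q\to\infty$.
\end{proposition}

\begin{proof}
Take $0\ne B\in\fg^q$. There is a nilpotent $J$ such that $J+B$ has an eigenvalue off the imaginary axis. If $B$ is scalar, take $J=0$. Otherwise, since nilpotent matrices span $\mathfrak{sl}(d,\R)$, we can achieve $\tr(J+B)^2=\tr B^2+2\tr(JB)>0$. Changing both signs if necessary, $J+B$ has an eigenvalue with real part greater than some $a>0$. Then $A=J+B-aI$ has $\sigma(A)>0$, and $A-B$ is Hurwitz. By Lemma \ref{moves}(i) a small ball satisfies (H). Now apply Theorems \ref{lower} and \ref{upper}(i) with $X=0$.
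\end{proof}

\begin{remark}
If $f_0(0)=0$, the ordinary blocks in the proof of Theorem \ref{upper}(ii) can be replaced by $u=0$. Theorem \ref{main}(ii) then holds for every positive function $\mu(\eps)$. Thus rare strong pulses reduce the rate from $\sigma(A)$ to $(\tr A)^+$ at an arbitrarily small average effort.
\end{remark}

\begin{remark}
The decay rate $\alpha$ of $\zeta$ does not occur in our formulas, in contrast to the statements on practical stabilization entropy in \cite[Theorems 3.4(ii) and 5.1]{CH}. Their proof assigns the limit $-\alpha$ to an expression of the form $\tau^{-1}\log(Ce^{-\alpha\tau}+\eps)$, whose limit is $0$. We do not use these statements.
\end{remark}

\subsection{Unbounded control range}

We turn to the question whether $h(\eps,\zeta,\infty)$ diverges as $\eps\to0$. No assumption on the linearization is made here. The rank condition below holds for an open and dense set of target points.

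\begin{theorem}\label{nodiv}
Let $\dim\cL(x)$ be constant near $0$ and let $0\in\inte\Gamma$. Let $\zeta$ be a $\KL$-function such that, for every $\eps>0$, each $x\in\Gamma$ is served on $[0,\infty)$ by some control. Then a compensator exists, and every compensator $X$ satisfies
\[
h(\eps,\zeta,\infty)\le R(\eps,\zeta,\infty)\le\sigma(A_X)\qquad\text{for all }\eps>0.
\]
If $q=\infty$, both quantities tend to $\sigma(A_X)$ as $\eps\to0$.
\end{theorem}

\begin{proof}
By the Frobenius theorem there are coordinates $(y,z)$ centered at $0$ in which the leaves of $\cL$ are the sets $z=\mathrm{const}$. Near $0$ one has $\dot z=f_0z$ under every control. If $f_0z(0)\ne0$, no trajectory could remain near $0$. Hence $f_0(0)\in\cL(0)$, and a compensator exists.

Fix a compensator $X$ and a local frame $Y_1,\dots,Y_n\in\cL$ of the leaves. For $v\in\R^n$ let $Y_v=\sum_av_aY_a$, and let $\Psi_v$ be the time-one map of $Y_v$. For small $x,v,w$ consider
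\begin{equation}\label{pull}
\dot x=D\Psi_v(x)^{-1}(f_0+X+Y_w)(\Psi_v(x)).
\end{equation}
At $(x,v,w)=0$ the right hand side vanishes, and its $x$-derivative is $A_X$. Its $z$-component is $(f_0z)(\Psi_v(x))$. Its $y$-component is affine in $w$ with invertible coefficient.

Fix $\eps,\gamma>0$. Let $r$ be small and $r'=\zeta(2r,0)+r$, so that $r'\to0$ as $r\to0$. Given $c\in(0,1)$, for all large $\tau\in\N$ the hypothesis provides for each $x\in\B(r)$ a trajectory $x^*$ of \eqref{sys} from $x$ with $|x^*(t)|\le r'$ and $|x^*(\tau)|\le cr$. Let $\bar x(t)$ be the point with coordinates $(e^{-t}y(x),z(x^*(t)))$. For $c$ small and $\tau$ large, uniformly in $x$,
\[
\bar x(0)=x,\qquad\bar x(t)=O(r'),\qquad|\bar x(\tau)|<r/2.
\]
The points $\bar x(t)$ and $x^*(t)$ lie on one leaf, so $x^*(t)=\Psi_{v(t)}(\bar x(t))$ with a continuous $v(t)=O(r')$. Then $\bar x$ satisfies the $z$-equation in \eqref{pull}. It satisfies the $y$-equation for a suitable continuous $w(t)=O(r')$. The variational equation of \eqref{pull} along $\bar x$ has coefficient $A_X+O(r')$. By Lemma \ref{cover}, the derivative $G$ of the time-$\tau$ map at $x$ satisfies $N(G)\le N_0:=e^{(\sigma(A_X)+\gamma)\tau}$.

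These properties of the solution from $x$ persist if $(v,w)$ is replaced by a nearby step function. On a step of length $t$ the flow of \eqref{pull} is $\Psi_v^{-1}\circ\exp(t(f_0+X+Y_w))\circ\Psi_v$. This is the $C^1$-limit, for $s\to0$, of the time-$t$ map of $f_0+W$, where $W$ equals successively $Y_v/s$, $X+Y_w$ and $-Y_v/s$ for the times $s$, $t-2s$ and $s$. The trajectory stays within $O(r')$ of $0$. For small $r$, Lemma \ref{osc} now gives a control $u$ with
\[
|\varphi(t,x,u)|<\eps/2\text{ on }[0,\tau],\qquad|\varphi(\tau,x,u)|<r/2,\qquad N(D\varphi(\tau,x,u))\le N_0.
\]
These conditions are open in $x$, so finitely many controls suffice for $K=\B(r)$. Thus condition (a) of Lemma \ref{coding} holds for large $\rho=\mu$. Condition (b) follows from compactness and the hypothesis, used with an accuracy smaller than $\min\{r,\eps\}$. Hence $R(\eps,\zeta,\infty)\le\sigma(A_X)+\gamma$. The last assertion follows from \eqref{low1}.
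\end{proof}

If $\cL(0)=\R^d$ and (H) holds, Theorem \ref{upper} shows that one exponential $\zeta$ works for all $\eps$.

\section{Applications}\label{s6}

\subsection{An example with all three regimes}

In $\R^3$ let $f_0(x)=(3x_1,-x_2,-x_3)$ and
\[
f_1=(1,0,0),\qquad f_2=(\tfrac12x_1^2,\ 1+2x_1x_2,\ 4x_1x_3),\qquad f_3=(x_1x_2,\ x_1x_3,\ 1+\tfrac12x_1^2).
\]
Let $\Gamma$ be a small ball about $0$. Here $[f_1,f_2]=(x_1,2x_2,4x_3)$ and $[f_1,f_3]=(x_2,x_3,x_1)$. The first matrix is diagonal, with nonzero trace and distinct differences of eigenvalues. Repeated brackets with it separate the three matrix units in the second, and these generate $\mathfrak{sl}(3,\R)$. Hence $q=k=1$. For $\mu\to\infty$, the entropy and the minimal data rate tend to $3$ if $\rho\ll1/\eps$, to $1$ if $\mu\ll1/\eps\ll\rho$, and to $0$ if $\mu\gg1/\eps$. For the linearized system the limit is $3$ in all cases.

\subsection{A vehicle in a current}

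Consider
\[
\dot y=V(y)+u_1(\cos\vartheta,\sin\vartheta),\qquad\dot\vartheta=u_2,\qquad(y,\vartheta)\in\R^2\times\R,
\]
with $V_2(0)\ne0$. No trajectory with bounded control converges to the origin. The algebra $\cL=\cL^1$ has a basis of three everywhere independent fields, so $q=\infty$. Running a driftless trajectory quickly shows that (H) holds. The compensator is $-(O_\vartheta V(0),0)\in\cL^1$, where $O_\vartheta$ is the rotation by $\vartheta$. The eigenvalues of $A$ are $0$ and those of $DV(0)$. For $\Gamma$ of positive measure and $\mu\gg1/\eps$, Theorem \ref{main}(i) gives the limit $\sigma(DV(0))$, however large the gain is.

\subsection{The fold control bifurcation}

The system of \cite[Subsection 5.4]{CH} is
\[
\dot x_1=\lambda x_1+\alpha_0x_1^2+\beta_0x_1x_2+\sum\nolimits_{j=2}^d\gamma_jx_j^2,\qquad\dot x_2=x_3,\ \dots,\ \dot x_d=u,
\]
with $\lambda>0$. Its linearization is not stabilizable. Here $q=\infty$, $X=0$ and $\sigma(A)=\lambda$. Suppose, as is done there, that for each $\eps$ a smooth feedback creates an asymptotically stable equilibrium in $\inte\B(\eps)$ which attracts $\Gamma$. Let $\Gamma$ have positive measure; it may depend on $\eps$. A small ball $K$ about the equilibrium satisfies the assumptions of Proposition \ref{robust} for a large symmetric control range. Together with \eqref{low1} this shows that, for suitable $\zeta_\eps$, the entropy and the minimal data rate tend to $\lambda$.

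\subsection{An example with diverging entropy}\label{div}

Let $\Gamma=\B(1)\subset\R^2$, $\zeta(r,t)=re^{-t}$ and
\[
\dot x_1=1+u_1x_1,\qquad\dot x_2=-u_1x_2+u_2.
\]
No trajectory with bounded control converges to $0$. The rank of $\cL$ drops on the line $x_1=0$.

\begin{proposition}
For $0<\eps\le1$ one has $h(\eps,\zeta,\infty)=R(\eps,\zeta,\infty)=1/\eps$. The lower bound holds for every $\KL$-function.
\end{proposition}

\begin{proof}
Let $\eps'>\eps$ and $|u|\le\rho$, and consider initial states with $x_1=1/2$. Then $x_1(t)\ge\frac12e^{-\rho t}$. A served trajectory lies in $\B(\eps')$ after a fixed time, and then $\frac{d}{dt}\log x_1\ge u_1+1/\eps'$. Hence $\int_0^\tau u_1\le\mathrm{const}-\tau/\eps'$. Differences in $x_2$ are multiplied by $\exp(-\int_0^\tau u_1)$. So on $[0,\tau]$ one control serves a subset of this segment of diameter $O(e^{-\tau/\eps'})$. This gives $h\ge1/\eps$.

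Conversely, take $\lambda>1/\eps$ and $s>0$ with $1/\lambda+2s\le\eps$, and put $u_1=-\lambda$. The first symbol includes a number $a$ with $|x_2(0)-a|\le s$. Put $u_2=-(\lambda+1)ae^{-t}+v$. Then $z=x_2-ae^{-t}$ satisfies $\dot z=\lambda z+v$. At intervals of length $(\log2)/\lambda$ transmit whether $z\ge0$, and use $v=-\lambda s$ if so and $v=\lambda s$ if not. This keeps $|z|\le s$. Thus $|x(t)|\le e^{-t}|x(0)|+\eps$, and the rate is $\lambda$.
\end{proof}

\section{Conclusions and open questions}\label{s7}

Under the assumptions of Theorem \ref{main}, the eigenvalue sum remains the limiting data rate for all gains that are small compared with $\eps^{-q}$. For generic systems with $2\le m\le d$, outside the exceptional dimensions, a peak beyond this threshold lowers the rate to the positive part of the trace, and a mean beyond it lowers the rate to zero. In each regime the entropy and the minimal data rate have the same limit. Lack of stabilizability does not force the entropies to diverge. If one $\KL$-function works for all accuracies near the target, divergence is possible only where the rank of $\cL$ is not locally constant, and Subsection \ref{div} shows that it does occur there.

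Several questions remain. We have not determined the limits when $\rho\eps^q$ or $\mu\eps^q$ tends to a general positive number, nor the behavior between $\eps^{-q}$ and $\eps^{-q-1}$ in the exceptional dimensions. If the algebras $\fg^j$ are nonzero but proper, our upper and lower bounds above the threshold need not agree. The coder for the middle regime resolves the state on a scale much finer than $\eps$, and it would be useful to know how much of the improvement survives disturbances. Finally, systems that are not affine in the control, such as the scalar examples in \cite{CH}, are not covered.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{osc}]
Here $O(\delta^a)$ denotes a map whose $C^l$-norm is at most $C_l\delta^a$ for every $l$, uniformly in all parameters. We use the stability of one-step methods, which follows from the discrete Gronwall inequality applied to jets: two compositions of $O(1/\delta)$ maps of the form $\mathrm{id}+O(\delta)$ differ by $O(\delta)$ if corresponding factors differ by $O(\delta^2)$.

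\emph{Claim.} Let $Z$ be a bracket of depth at most $j$ and let $s$ range over a bounded interval. There is a control on $[0,1]$, continuous in $s$, with $|u|\le C\delta^{1-j}$, such that the flow $P_t$ of the system without drift satisfies
\[
P_t=\mathrm{id}+O(\delta),\qquad P_1=\mathrm{id}+\delta sZ+O(\delta^2).
\]
For $Z=f_i$ take a constant control. For $Z=[Z_1,Z_2]$ let $P$ and $Q$ be the end maps given by induction for $sZ_1$ and $Z_2$. Their inverses are obtained by reversing time and sign of the controls. Taylor expansion gives $Q\circ P-P\circ Q=\delta^2sZ+O(\delta^3)$, and hence
\[
H:=(P\circ Q)^{-1}\circ Q\circ P=\mathrm{id}+\delta^2sZ+O(\delta^3).
\]
By stability $H^l=\mathrm{id}+O(\delta)$ for $l\le n=1/\delta$. Therefore $H^n-\mathrm{id}=\sum_{l<n}(H-\mathrm{id})\circ H^l=\delta sZ+O(\delta^2)$. The control for $H^n$ has $4n$ pieces of size $C\delta^{2-j}$, and all intermediate maps are $\mathrm{id}+O(\delta)$. Compressing it to $[0,1]$ proves the claim.

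Divide $[0,\tau]$ into intervals of length $\delta$. On each, write the mean $\bar W$ of $W$ in a fixed basis of $\cL^j$ consisting of brackets. Concatenate the controls from the claim and compress them to length $\delta$. The result satisfies $|u|\le C\delta^{-j}$ and depends continuously on $W$. Its driftless flow $P_t$ is $\mathrm{id}+O(\delta)$ and ends at $\mathrm{id}+\delta\bar W+O(\delta^2)$. The flow with drift is $P_t$ composed with the flow of the pulled back field $P_t^*f_0=f_0+O(\delta)$. It therefore ends at $\mathrm{id}+\delta(f_0+\bar W)+O(\delta^2)$, as does the flow of $f_0+W(t)$. Stability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Steps 1 and 2 adapt Lazard's elimination and the usual nilpotent models to the filtration by depth, cf.\ Reutenauer \cite{Reu} and Grayson and Grossman \cite{GG}.

\emph{Step 1: a spanning set.} A word is a formal bracket of the letters $1,\dots,m$, and $\omega(f)$ is the corresponding bracket of $f=(f_1,\dots,f_m)$. Let $\mathcal Y_0$ be the set of letters. Choose $\omega_a\in\mathcal Y_{a-1}$ of least depth, and of least length among these, and put
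\[
\mathcal Y_a=\{\ad_{\omega_a}^l\omega:\ \omega\in\mathcal Y_{a-1}\setminus\{\omega_a\},\ l\ge0\}.
\]
New words are deeper than $\omega_a$. Hence the $\omega_a$ are distinct, their depths are nondecreasing and tend to infinity, and every word of every $\mathcal Y_a$ is eventually chosen. The $\omega_a$ of depth $j$ form the $j$th \emph{layer}, which is ordered by length. By construction:
\begin{itemize}
\item If $\omega_b\in\mathcal Y_a$, $a\ge1$, then $[\omega_a,\omega_b]=\omega_c$ for some $c>a$.
\item If $\omega_b$ is not a letter, then $\omega_b=[\omega_l,\omega_r]$ with $l<r<b$, and $\omega_b\in\mathcal Y_a$ exactly for $l\le a<b$.
\end{itemize}
We claim that, for $a<b$ and $\omega_b$ of depth at most $j$, the Lie polynomial $[\omega_a,\omega_b]$ is a combination of words $\omega_c$ with $c>a$ and depth at most $j+1$. Use induction on $j$ and, for fixed $j$, downward induction on $a$. If $\omega_b\in\mathcal Y_a$ there is nothing to show. Otherwise $\omega_b=[\omega_l,\omega_r]$ with $a<l<r$, and
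\[
[\omega_a,\omega_b]=[[\omega_a,\omega_l],\omega_r]+[\omega_l,[\omega_a,\omega_r]].
\]
By the first induction, the inner brackets are combinations of words $\omega_c$, $c>a$, of depth at most $j$. The second induction then applies to the outer brackets. It follows that the layers $0,\dots,j$ span the brackets of depth at most $j$.

\emph{Step 2: a model.} Fix $n$ and numbers $c(\omega)$, $\omega\in\mathcal Y_n$, almost all zero. On $\R^n\times\R$, with coordinates $(x,z)$, put $\omega^{(n)}=c(\omega)\partial_z$. For $a=n,\dots,1$ define
\[
\omega_a^{(a-1)}=\partial_a,\qquad\omega^{(a-1)}=\sum_{l\ge0}\frac{x_a^l}{l!}\big(\ad_{\omega_a}^l\omega\big)^{(a)}\quad\text{for }\omega\in\mathcal Y_{a-1}\setminus\{\omega_a\}.
\]
Let $f_i=i^{(0)}$. The field $\omega^{(a)}$ is tangent to $\{x_1=\dots=x_a=0\}$. By induction on $a$, it agrees there with $\omega(f)$ for $\omega\in\mathcal Y_a$. In particular, at the origin $\omega_a(f)=\partial_a$ for $a\le n$, and $\omega(f)=c(\omega)\partial_z$ for $\omega\in\mathcal Y_n$. So the $\omega_a$ are linearly independent, and the layers $0,\dots,j$ contain exactly $n_j$ words.

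Any two distinct words of layer $j$ give a word of layer $j+1$, and a word $\omega_b=[\omega_l,\omega_r]$ is the right factor of exactly $b-l\ge2$ words of the next layer. Thus no layer is empty. The layer sizes begin with $2,1,2,6,36$ for $m=2$, with $3,3,11$ for $m=3$, and with $m,\binom m2$ in general. A layer of size $L\ge6$ is followed by one of size at least $L^2/3$, while $n_{j+1}\le n_j^2$. This proves the numerical assertions of the theorem.

Now take $n=d$. Then $f_i=f_i^0+\phi_i\partial_z$, where the $\phi_i$ are polynomials in $x$ and $f^0$ is the system on $\R^d$ obtained for $c=0$. The system $f^0$ is triangular: its $b$th components depend only on $x_1,\dots,x_{b-1}$. Give $x_a$ the length of $\omega_a$ as weight. Then each $f_i^0$ is homogeneous of degree $-1$.

Let $k=k(m,d)\ge1$, and let $\chi,\chi'$ be the words with indices $n_k-1$ and $n_k$. They lie in layer $k$ and are at least as long as $\omega_1,\dots,\omega_d$. For $k=1$ this is clear. For $k\ge2$, a longest word of smaller depth lies, by induction, in layer $k-1$, and it is the right factor of two longer words in layer $k$. Moreover $\chi,\chi'\in\mathcal Y_d$, since their left factors have index less than $n_{k-1}\le d+1$. By homogeneity the components of $\chi(f^0)$ and $\chi'(f^0)$ are constant. They vanish at $0$, so
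\[
\chi(f^0)\equiv\chi'(f^0)\equiv0.
\]

\emph{Step 3: linearization.} For an $m$-tuple $g$ of vector fields let $L_\omega g=\frac{d}{dt}\omega(f^0+tg)|_{t=0}$. For an $\R^m$-valued function $\phi$ of $x$ define $\ell_\omega\phi$ by $\omega(f^0+\phi\,\partial_z)=\omega(f^0)+(\ell_\omega\phi)\partial_z$. These differential operators satisfy
\[
L_{[\alpha,\beta]}g=[\alpha(f^0),L_\beta g]-[\beta(f^0),L_\alpha g],\qquad\ell_{[\alpha,\beta]}\phi=\alpha(f^0)\ell_\beta\phi-\beta(f^0)\ell_\alpha\phi.
\]
By triangularity,
\begin{equation}\label{tri}
L_\omega(\phi\,\partial_a)=(\ell_\omega\phi)\partial_a+\text{terms in }\partial_{a+1},\dots,\partial_d.
\end{equation}
Put $\ell=\ell_\chi$ and $\ell'=\ell_{\chi'}$. They have polynomial coefficients. Since $c(\chi)$ and $c(\chi')$ in Step 2 are arbitrary, $\ell$ and $\ell'$ are linearly independent functionals at $0$, and hence near $0$. We claim that there are points $x^*$ arbitrarily close to $0$ at which
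\begin{itemize}
\item[(a)] the value and the gradient of $\ell\phi$ can be prescribed freely;
\item[(b)] some $\phi$ satisfies $\ell\phi=\ell'\phi=0$, $\nabla\ell\phi=0$ and $\nabla\ell'\phi\ne0$.
\end{itemize}
If $\ell,\ell'$ have the same order and everywhere linearly dependent principal symbols, subtract from $\ell'$ a rational function times $\ell$ so as to lower its order. The result is nonzero, and (b) is unaffected away from the poles. Now choose $x^*$ where the principal symbols $s,s'$ are nonzero and, if the orders agree, not proportional. These symbols are $\R^m$-valued homogeneous polynomials in $\xi\in\R^d$.

The functionals $\partial_a\ell$ at $x^*$ have the independent symbols $\xi_as$. So $\ell,\partial_1\ell,\dots,\partial_d\ell$ are independent, which is (a). The same holds for $\ell'$. If (b) fails, every $\partial_a\ell'$ is a combination of $\ell',\ell,\partial_1\ell,\dots,\partial_d\ell$. This is impossible if $\ell'$ has larger order than $\ell$. If it has smaller order, the $\partial_b\ell$ cannot occur, and $d+1\ge3$ independent functionals would lie in the span of $\ell$ and $\ell'$. If the orders agree, there is a linear map $T$ with $\lambda s'=(T\lambda)s$ for all linear forms $\lambda(\xi)$. A complex eigenvector of $T$ shows that $s$ and $s'$ are proportional, a contradiction. This proves (b).

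\emph{Step 4: generating $\gl(d,\R)$.} For $f$ near $f^0$ the fields $\omega_1(f),\dots,\omega_d(f)$ are independent at $x^*$. Subtract from $\chi(f)$ the constant combination of them that makes it vanish at $x^*$, and let $B(f)$ be the derivative of the result at $x^*$. Since $\chi(f^0)\equiv0$,
\[
B(f^0+tg)=t\,\Theta(g)+O(t^2),
\]
where $\Theta$ is linear and $\Theta(g)=D(L_\chi g)(x^*)$ whenever $L_\chi g(x^*)=0$. Define $B'$ and $\Theta'$ in the same way from $\chi'$.

By (a) and \eqref{tri}, solving successively for the components of $g$, the map $\Theta$ is onto $\gl(d,\R)$. For $\phi$ as in (b), the perturbation $g^*=\phi\,\partial_d$ has $\Theta(g^*)=0$, while $\Theta'(g^*)$ has rank one. Choose a basis in which all entries of $\Theta'(g^*)$ are nonzero, and choose $g$ with $\Theta(g)=\operatorname{diag}(2,4,\dots,2^d)$ in this basis. After adding a large multiple of $g^*$ to $g$, all entries of $\Theta'(g)$ are nonzero. The numbers $2^a-2^b$, $a\ne b$, are distinct and nonzero. So the Lie algebra generated by $\Theta(g)$ and $\Theta'(g)$ contains all off-diagonal matrix units. As $\tr\Theta(g)\ne0$, it is $\gl(d,\R)$. Hence $B(f)$ and $B'(f)$ generate $\gl(d,\R)$ for $f=f^0+tg$ and small $t\ne0$.

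Translate $x^*$ to the origin. Fix $d^2$ brackets of $B,B'$ that are independent in this example. Their determinant is a nonzero rational function of a finite jet of $f$ at $0$, with a power of $\det(\omega_1(f)(0),\dots,\omega_d(f)(0))$ as denominator. Where both determinants are nonzero, (G$_k$) holds. By Step 1, evaluation at $0$ is then injective on $\cL^j$ whenever $n_j\le d$, so $q\ge q(m,d)$. Finally, the last word of layer $q(m,d)$ also lies in $\mathcal Y_d$ and vanishes identically at $f^0$. The argument for (a) and for the surjectivity of $\Theta$ applies to it, and gives a further nonzero polynomial off whose zero set $\fg^{q(m,d)}\ne\{0\}$. There $q=q(m,d)$.
\end{proof}

\end{document}
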